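# LIMITS ON THE EFFICIENT IDENTIFICATION OF NARROW INTERVAL PREDICTORS: A STATISTICAL QUERY BOUND AND A SHARP APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A reliable interval predictor with an ellipsoidal parameter set can be identified by semidefinite programming, with a trace standing in for the average width. We study how much narrower an efficiently identified predictor can be. First, we construct i.i.d. mechanisms with $n$ regressors and outputs in $[-1,1]$ that admit a perfectly reliable ellipsoidal model of average half-width at most $n^{-c}$. On these mechanisms, a statistical query algorithm with a given polynomial budget needs average half-width $1-o(1)$ to reach reliability $1-n^{-\beta}$, whatever the form of its predictor. Here $\beta>0$ is fixed, and $c>0$ depends on $\beta$ and on the budget. Second, consider finite records whose regressors have $L_2$–$L_1$ norm equivalence constant at most $\bar\kappa$. The semidefinite program with a line search approximates the least average width within $(1+\eta)\bar\kappa$, for any $\eta>0$. For every fixed $\bar\kappa>\sqrt{\pi/2}$, any ratio below $\bar\kappa$ is NP-hard, even for FIR records and zonoidal parameter sets.

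**Keywords:** Identification, Interval predictors, Statistical queries, Semidefinite programming, Hardness of approximation.

## 1. INTRODUCTION

A prediction interval is useful when it is both reliable and narrow. Calafiore, Campi and El Ghaoui (2002) proposed to obtain both properties by selecting the smallest set-valued model that agrees with all observations. They treated linear regressions whose parameter moves in a sphere or an ellipsoid. For spheres, their objective can be taken to be the average width. For ellipsoids, they minimize a weighted trace instead, which gives a semidefinite program (SDP).

The reliability of these models is well understood. Polynomially many observations suffice, and the original VC estimates were sharpened by Campi *et al.* (2009). Average width is easy to minimize when it is linear in the model parameters, as for boxes with fixed axes (Crespo *et al.*, 2014). The trace is still used when the orientation must be learned as well (Liang, 2021). Could another efficient procedure, perhaps with a different kind of predictor, keep the reliability and approach the width of the best ellipsoidal model?

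This paper gives two negative answers.

i) *Arbitrary predictors, statistical query algorithms.* For each polynomial budget, an algorithm that reaches inverse-polynomial misprediction probability can be forced to lose a power of the dimension in width (Theorem 1). No complexity assumption is needed.

ii) *Zonoidal parameter sets, arbitrary polynomial-time algorithms.* When the regressors have norm equivalence constant at most $\bar\kappa$, with $\bar\kappa>\sqrt{\pi/2}$, the approximation threshold is exactly $\bar\kappa$ unless P = NP. The original SDP attains it (Theorems 2 and 4).

The closest hardness results for prediction sets concern models that may miss some observations (Rosenfeld *et al.*, 2018; Gao *et al.*, 2025). Here the reference model misses none. The statistical query bound of Compton and Schramm (2026) for heteroskedastic regression concerns parameter estimation.

For (i), we use the hidden-direction method of Diakonikolas *et al.* (2017), the correlation argument of Feldman *et al.* (2017), and a polynomial lifting as in (Diakonikolas and Kane, 2022) and (Diakonikolas *et al.*, 2022). In the last two works, an activation function can suppress large values of the hidden polynomial. The width of an ellipsoidal model pays for those values in full. The main new ingredient, Lemma 2, overcomes this by using many scales of the corner of $|z|$ at once. Result (ii) builds on the matrix norm hardness of Briët *et al.* (2015) and on the familiar device of tensor powers. Matrix norms were related to zonotope containment by Kulmburg *et al.* (2024).

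## 2. INTERVAL MODELS AND THEIR SIZE

A *data generation mechanism* (DGM) is a law for a regressor $\varphi\in\mathbb R^n$ and an output $y\in\mathbb R$. A finite record $D_N=\{\varphi(k),y(k)\}_{k=1}^N$ is identified with its empirical law. A *predictor* is a measurable map $\mathcal I$ from regressors to intervals.

**Definition 1.** The *reliability* and the *size* of $\mathcal I$ are
$$R(\mathcal I)=\mathrm{Prob}\{y\in\mathcal I(\varphi)\},\qquad \mu(\mathcal I)=\tfrac12\,E[\text{length of }\mathcal I(\varphi)].$$
A predictor is *consistent* with a record if its reliability on that record is one.

Throughout, $\nu$ is the standard normal law on $\mathbb R$, and $a=\int|z|\,d\nu=\sqrt{2/\pi}$.

### 2.1 Model structures

The structure $y(k)=\varphi^T(k)\theta(k)+e(k)$, with $|e(k)|\le\gamma$ and $\theta(k)$ in a compact convex set symmetric about $\theta$, gives
$$\mathcal I(\varphi)=\{y:\ |y-\varphi^T\theta|\le\gamma+h(\varphi)\}.$$
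The model is *ellipsoidal* if $h(\varphi)=(\varphi^TP\varphi)^{1/2}$ with $P\succeq0$. It is *zonoidal* if
$$h(\varphi)=\int|g^T\varphi|\,d\zeta(g)\tag{1}$$
for a finite positive measure $\zeta$ with finite first moment. Zonotopes correspond to finitely supported $\zeta$. Ellipsoids correspond to $\zeta=a^{-1}\mathcal N(0,P)$.

### 2.2 Optimal models

Theorem 5 of (Calafiore *et al.*, 2002) expresses as an SDP, for any $W\succeq0$, the problem
$$\text{minimize }\gamma+\mathrm{Tr}\,PW\ \text{ over the ellipsoidal models consistent with }D_N.\tag{2}$$
Our objective is $\mu$ itself. Section 3 treats an unknown DGM and allows any predictor. Section 4 returns to finite records and to program (2).

## 3. A LEARNING THEORY LOWER BOUND FOR ARBITRARY PREDICTORS

**Definition 2** (Kearns, 1998). A *statistical query algorithm* with tolerance $\tau$ accesses the DGM only through an oracle. It submits measurable functions $\psi(\varphi,y)\in[-1,1]$ and receives numbers within $\tau$ of $E\psi$. It may be adaptive and randomized, and its computation between queries is unrestricted.

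### 3.1 Matching moments while enlarging a product

We first construct perturbations of $\nu$, one for each scale, that are invisible to low-degree polynomials and visible to $|z|$. Divided differences are a standard source of such objects; see Špalek (2008).

**Lemma 1.** There are an absolute constant $b\in(0,1)$ and signed measures $\sigma_1,\sigma_2,\dots$ on $\mathbb R$ such that $\sum_i|\sigma_i|\le\nu$, each $\sigma_i$ annihilates the polynomials of degree at most $4^i$, and
$$\int|z|\,d|\sigma_i|\ge 2b\,4^{-i},\qquad \int|z|\,d\sigma_i\ge2b\int|z|\,d|\sigma_i|.\tag{3}$$

**Proof.** Below, $C$ denotes absolute constants. Fix $i$ and put
$$D=4^i,\qquad \ell=2^{-i-1},\qquad T=\{1,\dots,D\}\cup\{\tfrac32,\tfrac52,\tfrac72\}.$$
For $t\in T$ let
$$\omega_t=\pm\,(D!)^2\prod_{s\in T\setminus\{t\}}(t^2-s^2)^{-1},$$
with a common sign to be chosen. Then $\sum_t\omega_tf(t^2)$ is a multiple of the divided difference of $f$ at the $D+3$ nodes $t^2$. It vanishes for polynomials $f$ of degree at most $D+1$.

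For an integer $t\in T$,
$$\frac{(D!)^2}{\prod_{s\in\{1,\dots,D\}\setminus\{t\}}|t^2-s^2|}=\frac{2t^2(D!)^2}{(D-t)!\,(D+t)!}\le2t^2\Big(\frac D{D+t}\Big)^t\le2t^2e^{-t^2/(2D)}.$$
The three other nodes contribute a factor of at most $Ct^{-6}$. For a half-integer $t\in T$, the products $\prod_{s=1}^D|1-t^2/s^2|$ are nonzero and converge to a nonzero limit, so $|\omega_t|\le C$. Hence
$$|\omega_t|\le Ct^{-4}e^{-t^2/(2D)},\qquad t\in T.\tag{4}$$

Take divided differences in $\sqrt u=\pi^{-1}\int_0^\infty(1-\frac{x}{x+u})x^{-1/2}dx$. With the appropriate common sign,
$$\sum_t\omega_t\,t=\frac{(D!)^2}{\pi}\int_0^\infty\frac{\sqrt x\,dx}{\prod_{t\in T}(x+t^2)}\ge\frac1C.\tag{5}$$
For the last step, restrict to $x\le1$ and use $\prod_s(1+s^{-2})<\infty$.

Let $U_x$ be the uniform law on $[x-\ell/2,x+\ell/2]$, and set
$$\sigma_i=c_1\ell\sum_t\omega_t\,(U_{t\ell}+U_{-t\ell}),$$
where $c_1>0$ is a small absolute constant. Integrating a polynomial of degree at most $D$ against $U_{t\ell}+U_{-t\ell}$ gives an even polynomial in $t$ of degree at most $D$. Thus $\sigma_i$ annihilates it.

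The density of $\sigma_i$ vanishes for $|z|<\ell/2$. At any other $z$, at most three nodes contribute, each with $t\ge2|z|/(3\ell)$. By (4) and $D\ell^2=1/4$, the absolute value of the density is at most
$$Cc_1(\ell/|z|)^4e^{-z^2/2}.$$
The sum of $(\ell/|z|)^4$ over dyadic $\ell\le2|z|$ is at most $18$. Therefore $\sum_i|\sigma_i|\le\nu$ when $c_1$ is small.

Finally, $\int|z|\,dU_{\pm t\ell}=t\ell$. Equations (4) and (5) give
$$c_1\ell^2/C\le\int|z|\,d\sigma_i\le\int|z|\,d|\sigma_i|\le Cc_1\ell^2,$$
which implies (3). □

Write $F(z)=z_1\cdots z_d$, so that $\int|F|\,d\nu^d=a^d$. The next lemma shows that this mean can grow exponentially even when moments are preserved up to any fixed multiple of the degree of $F$.

**Lemma 2.** For every $L\ge2$ there is $c\in(0,1)$ with the following property. For all large $d$ there are $v>0$ and a probability density $\Lambda\le e^d$ with respect to $\nu^d$ such that:

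(a) $\int z^\alpha\Lambda\,d\nu^d=\int z^\alpha d\nu^d$ whenever $\sum_{j\notin S}\alpha_j\le Ld$ for some set $S$ with $|S|\le cd$;

(b) the probability $q=\int_{|F|\ge v}\Lambda\,d\nu^d$ satisfies $vq\ge e^{cd}a^d$.

**Proof.** Put
$$H=\lceil16L/b^3\rceil,\qquad c=b^34^{-H}/16,\qquad \eta=e^{-2cd}.$$

*Types and signs.* Attach to a standard normal variable $Z$ a type in $\{0,\dots,H\}$ and, for nonzero types, a sign. Using the Jordan decomposition of $\sigma_i$, require
$$\mathrm{Prob}\{\text{type }i,\ \text{sign }\pm,\ Z\in\cdot\,\}=\sigma_i^\pm(\cdot).$$
Type $0$ receives the remainder $\nu-\sum_{i\le H}|\sigma_i|$.

Let $\mathbb P$ be the law of $d$ independent copies, with signs $s_j$. Let $J_i$ be the set of coordinates of type $i$, and put $N_i=|J_i|$. Since $\sigma_i(\mathbb R)=0$, the signs are independent and uniform given the types. Define the events
$$A=\{N_i\ge b\,4^{-i}d\ \text{ for }i=1,\dots,H\},\qquad E_i=\Big\{\sum_{j\in J_i}s_j\ge bN_i\Big\}.$$

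*One scale.* Condition on types for which $A$ holds. Hoeffding's inequality gives $\mathbb P(E_i)\le e^{-b^2N_i/2}$. A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_2\le e^k\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Consequently, if $f$ has degree at most $b^2N_i/8$ in the signs of $J_i$, then
$$|E[f\,1_{E_i}]|\le e^{-b^2N_i/4}\|f\|_2\le e^{-b^2N_i/8}\|f\|_1\le\eta\|f\|_1 .$$
By the Hahn–Banach theorem, the functional $f\mapsto E[f1_{E_i}]$ on these polynomials is represented by a function $u_i$ of the same signs with $|u_i|\le\eta$. Thus
$$\Psi_i=1_{E_i}-u_i$$
is orthogonal to all of them. For large $d$ we have $-\eta\le\Psi_i\le2$ everywhere, and $\Psi_i\ge1/2$ on $E_i$.

*All scales.* Define
$$\tilde\Lambda=1+\frac{1_A}{2^H\eta}\prod_{i=1}^H\Psi_i,\qquad \Lambda=E[\tilde\Lambda\mid Z_1,\dots,Z_d].$$
If the product is negative, one of its factors lies in $[-\eta,0)$. Hence $1/2\le\tilde\Lambda\le1+1/\eta\le e^d$.

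Let $\alpha$ and $S$ be as in (a), and fix types satisfying $A$. The conditional mean of $Z_j^{\alpha_j}$ given its type $i\ge1$ and its sign is affine in $s_j$. By Lemma 1 it does not depend on $s_j$ unless $\alpha_j>4^i$. The conditional mean of $Z^\alpha$ given all signs is the product of these means, so it factors over the groups $J_i$.

The groups are disjoint, so some $i\in\{1,\dots,H\}$ has $\sum_{j\in J_i\setminus S}\alpha_j\le Ld/H$. The factor of this group has degree at most
$$cd+\frac{Ld}{H4^i}\le\frac{b^3d}{8\cdot4^i}\le\frac{b^2N_i}8 .$$
It is therefore orthogonal to $\Psi_i$. Conditional independence of the groups gives $E[Z^\alpha(\tilde\Lambda-1)]=0$. This proves (a), and the case $\alpha=0$ shows that $\Lambda$ is a probability density.

*The level $v$.* Let $d\mathbb Q=a^{-d}|F(Z)|\,d\mathbb P$. Under $\mathbb Q$ the coordinates, with their types and signs, are still i.i.d. By (3), type $i$ has probability at least $2b4^{-i}$, and its sign has conditional mean at least $2b$. The mean $m_0=E_{\mathbb Q}\ln|Z_1|$ is finite.

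Put $v=e^{(m_0-c/4)d}$. By the law of large numbers, the event
$$B=A\cap E_1\cap\dots\cap E_H\cap\{v\le|F|\le ve^{cd/2}\}$$
has $\mathbb Q(B)\ge1/2$ for large $d$. It follows that $v\,\mathbb P(B)\ge\frac12a^de^{-cd/2}$. On $B$ we have $\tilde\Lambda\ge4^{-H}e^{2cd}$. Therefore
$$vq\ge\tfrac12\,4^{-H}e^{3cd/2}a^d,$$
which gives (b) for large $d$. □

### 3.2 Mechanisms whose narrow models are hidden

For the mechanisms in the next theorem, the constant predictor $[-1,1]$ has reliability one and size one.

**Theorem 1.** For every $K\ge1$ and $\beta\in(0,1]$ there is $c_0>0$ such that, for all large $n$, there is a finite family of DGMs on $\mathbb R^n\times\{-1,0,1\}$ with the following properties.

(a) Each member has an ellipsoidal model with $\theta=0$, $\gamma=0$, $R=1$ and $\mu\le n^{-c_0}$.

(b) Each member has an oracle of tolerance $n^{-K}$ for which the following holds. Run any algorithm making at most $n^K$ queries on a uniformly chosen member. The probability that it returns a predictor with
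$$R\ge1-n^{-\beta}\qquad\text{and}\qquad\mu\le1-n^{-c_0}$$
is at most $n^{-c_0}$.

(c) For $\epsilon,\delta\in(0,1)$, exhaustive search on $N\ge(n+\ln(1/\delta))/\epsilon$ i.i.d. observations finds, with confidence $1-\delta$, an ellipsoidal model with $R\ge1-\epsilon$ and $\mu\le n^{-c_0}$.

**Proof.** *Parameters.* Take $c$ from Lemma 2 with $L=28K$. Fix an integer $m$ so large that
$$m^\beta\ge7,\qquad M^c\ge12\,m^{8K},\qquad\text{where }M=\lfloor e^{\sqrt m/4}\rfloor .$$
Put $d=\lfloor\ln n/\ln(2m)\rfloor$, so that $(2m)^d\le n\le m^{2d}$ for large $n$. Any quantity that decays exponentially in $d$ is then below $n^{-c_0}$ for a suitable $c_0$.

Take $\Lambda,v,q$ from Lemma 2. Part (a) of that lemma gives $v^2q\le\int F^2\Lambda\,d\nu^d=1$. Together with part (b), this gives $v\ge a^d$ and $q\ge a^{2d}$. Set
$$r=\lceil d^2/q\rceil,\qquad p=6^{-d}.$$
For large $d$ we have $r\le2^d$.

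*Hidden directions.* There is a set $U$ of $M$ unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $m^{-1/4}$ in absolute value. Indeed, two random normalized sign vectors violate this bound with probability at most $2e^{-\sqrt m/2}$.

Choose greedily a set $\mathcal C\subset U^d$ in which distinct words agree in at most $cd$ positions. Each chosen word excludes at most $2^dM^{d-cd}$ words, so
$$|\mathcal C|\ge2^{-d}M^{cd}\ge6^dm^{8Kd}.\tag{6}$$
A *row* is a tuple $(G_1,\dots,G_d)$ of vectors in $\mathbb R^m$. For $x\in\mathcal C$, let
$$\Lambda_x=\Lambda(x_1^TG_1,\dots,x_d^TG_d).$$
This is a density with respect to the standard Gaussian law of a row.

*The mechanisms.* To an array $G=(G_{lj})$ of $r$ rows, associate the regressor
$$\varphi=(G_{l1}\otimes\dots\otimes G_{ld})_{l=1}^r\in\mathbb R^{rm^d},$$
padded with zeros to length $n$. For $X=(x^1,\dots,x^r)\in\mathcal C^r$ put
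$$h_X(\varphi)=\frac1v\Big(\sum_{l=1}^r\prod_{j=1}^d\langle x^l_j,G_{lj}\rangle^2\Big)^{1/2}.$$
Each summand is the square of a linear function of $\varphi$, so $[-h_X,h_X]$ is an ellipsoidal model.

Let $A_X$ be the law of $G$ with independent rows of densities $\Lambda_{x^l}$. Then
$$A_X\{h_X<1\}\le(1-q)^r\le e^{-d^2}.$$
Let $B_X$ be $A_X$ conditioned on $h_X\ge1$. The DGM indexed by $X$ acts as follows.

- With probability $1-p$, the array $G$ is standard Gaussian and $y=0$.
- With probability $p$, the array has law $B_X$ and $y$ is an independent uniform sign.

*Proof of (a) and (c).* By construction, $|y|\le h_X(\varphi)$ almost surely. Let $X'\in\mathcal C^r$ be arbitrary. Under the Gaussian law,
$$Eh_{X'}\le ra^d/v\le2d^2e^{-cd}.$$
Under $A_X$, each row has Gaussian moments up to degree $2d$, so $Eh_{X'}^2=r/v^2$. Under $B_X$ we thus have $Eh_{X'}\le\sqrt{2r}/v\le2^d$ for large $d$. Every model $h_{X'}$ therefore has size at most
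$$2d^2e^{-cd}+3^{-d}$$
under every member of the family. This proves (a).

There are $|\mathcal C|^r\le e^n$ such models, and one of them is consistent with the sample. The probability that some model of reliability below $1-\epsilon$ is consistent is at most $e^{n-\epsilon N}$. This proves (c).

*One row and one query.* Inner products now refer to the Gaussian law. Let $\hat\Lambda(\alpha)$ be the orthonormal Hermite coefficients of $\Lambda$. Their squares sum to at most $e^d$. For distinct $x,x'\in\mathcal C$, Mehler's formula gives
$$\langle\Lambda_x-1,\Lambda_{x'}-1\rangle=\sum_{\alpha\ne0}\hat\Lambda(\alpha)^2\prod_j(x_j^Tx'_j)^{\alpha_j}.$$
Let $S$ be the set of positions where $x$ and $x'$ agree. By Lemma 2(a), every nonzero term has $\sum_{j\notin S}\alpha_j>Ld$. With $t=m^{-3Kd}$, the sum is thus at most $e^dm^{-7Kd}\le t^2/2$ in absolute value.

Suppose $|\psi|\le1$ and $\langle\psi,\Lambda_x-1\rangle>t$ for $k$ words $x$. Summing over these words and applying Cauchy–Schwarz gives
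$$k^2t^2\le ke^d+k^2t^2/2,$$
so $k\le2e^d/t^2$. The same holds for $-\psi$. By (6), a uniform $x\in\mathcal C$ satisfies
$$\mathrm{Prob}\{|\langle\psi,\Lambda_x-1\rangle|>t\}\le4(e/6)^dm^{-2Kd}.\tag{7}$$

*All rows.* Let $E_0$ denote expectation under the reference DGM in which $G$ is standard Gaussian, $y$ is independent of $G$, and $y$ has the same marginal as above. For a query $\psi$, put $\bar\psi(G)=\frac12(\psi(\varphi,1)+\psi(\varphi,-1))$. Then
$$E_X\psi-E_0\psi=p\,(E_{B_X}\bar\psi-E_0\bar\psi).$$
Replacing $B_X$ by $A_X$ changes this by at most $2e^{-d^2}$.

Pass from the Gaussian law to $A_X$ one row at a time. The $l$-th increment is $\langle\psi_l,\Lambda_{x^l}-1\rangle$, where $\psi_l$ is $\bar\psi$ with the other rows integrated out. The function $\psi_l$ is bounded by one and depends on $X$ only through $x^1,\dots,x^{l-1}$. So (7) applies to each increment when $X$ is uniform. Except with probability $4(e/3)^dm^{-2Kd}$, we obtain
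$$|E_X\psi-E_0\psi|\le rt+2e^{-d^2}\le n^{-K}.\tag{8}$$

*Proof of (b).* Let the oracle answer $E_0\psi$ whenever this is within tolerance, and $E_X\psi$ otherwise. Fix the random choices of the algorithm and run it with the answers $E_0\psi$. This determines at most $n^K$ queries and a predictor $\mathcal I$, none of which depends on $X$. Add the query $1\{y\notin\mathcal I(\varphi)\}$.

Except with probability $8(e/3)^d$, all these queries satisfy (8). In that case the actual run also returns $\mathcal I$. Let $u$ be the Gaussian probability that $\mathcal I(\varphi)$ contains both $-1$ and $1$. If $R(\mathcal I)\ge1-n^{-\beta}$, the added query gives
$$\tfrac p2(1-u)\le n^{-\beta}+n^{-K}\le2\cdot7^{-d}.$$
Hence
$$\mu(\mathcal I)\ge(1-p)u\ge1-6^{-d}-4(6/7)^d.$$
Averaging over the random choices of the algorithm proves (b). □

## 4. THE APPROXIMATION THRESHOLD FOR ARX STRUCTURES

We now consider a record with rational entries and write $E_N$ for its empirical mean. After restriction to the span of the regressors, $\Sigma=E_N\varphi\varphi^T$ is positive definite. The *norm equivalence constant* of the record is
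$$\kappa=\max_{g\ne0}\frac{(g^T\Sigma g)^{1/2}}{E_N|g^T\varphi|}\ \ge1 .$$
For a centered Gaussian law, the corresponding value is $1/a=\sqrt{\pi/2}$.

### 4.1 Computing a narrow model

Let $\gamma_0=\min_\theta\max_k|y(k)-\varphi^T(k)\theta|$, which is the value of a linear program. Assume $\gamma_0>0$, since otherwise there is a consistent model of size zero. The largest of $N$ half-widths is at most $N$ times their mean, so every consistent zonoidal model has $\mu\ge\gamma_0/N$.

**Theorem 2** (Guarantee for the SDP). Let $0<\eta\le1/2$, and let $\mu^*$ be the infimum of the sizes of the consistent zonoidal models. Solving (2) with $W=\Sigma/(2t)$ for $O(\eta^{-1}\ln(N/\eta))$ values of $t$ yields a consistent ellipsoidal model with $\mu\le(1+\eta)\kappa\mu^*$.

**Proof.** For an ellipsoidal model put $J=\gamma+(\mathrm{Tr}\,P\Sigma)^{1/2}$. Jensen's inequality gives $\mu\le J$. Let $(\gamma^*,P^*)$ attain the least value $J^*$ among consistent models.

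Consider any consistent zonoidal model. Rescale (1) so that $g^T\Sigma g=1$ on the support of $\zeta$, and let $w$ be the mass of $\zeta$. Then $E_Nh\ge w/\kappa$. The matrix $P=w\int gg^Td\zeta$ satisfies $\mathrm{Tr}\,P\Sigma=w^2$, and $h(\varphi)^2\le\varphi^TP\varphi$ by Cauchy–Schwarz. Therefore $J^*\le\kappa\mu^*$.

Try $t=\gamma_0(1+\eta)^{-j}$ for $j=0,1,\dots$, ending with the first value below $\eta\gamma_0/N$. Put $s=(\mathrm{Tr}\,P^*\Sigma)^{1/2}\le\gamma_0$. One of the values tried satisfies $s\le t\le s+\eta J^*$. The corresponding solution of (2) has
$$J\le\gamma+\frac{\mathrm{Tr}\,P\Sigma}{2t}+\frac t2\le\gamma^*+\frac{s^2}{2t}+\frac t2\le\gamma^*+t\le(1+\eta)J^*.$$
Return the solution with the smallest $J$. □

These programs can be solved to the required accuracy in polynomial time, because the relevant variables are explicitly bounded and small infeasibilities are repaired by increasing $\gamma$.

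### 4.2 Optimality of the ratio

We use the reduction of Briët *et al.* (2015) in the form given by Bhattiprolu *et al.* (2018, Theorem 3.1). The matrix defined in their equation (6) is a rational orthogonal projection.

**Theorem 3** (Briët *et al.*; Bhattiprolu *et al.*). For each fixed $\eta>0$ it is NP-hard, given a rational orthogonal projection $A\in\mathbb R^{m\times m}$, to distinguish the following cases.

- YES: $Ax=x$ for some $x\in\{-1,1\}^m$.
- NO: $\|Ag\|_1\le(a+\eta)\sqrt m\,\|g\|_2$ for every $g$.

We also need a standard finite substitute for a Gaussian vector.

**Lemma 3.** For fixed $\eta>0$, one can list in time polynomial in $p$ the equally likely values of a rational random vector $\xi^{(p)}\in\mathbb R^p$ with the following properties. Its entries are bounded in terms of $\eta$, its law is invariant under cyclic shifts, its second moment matrix is $I$, and
$$\big|\,E|g^T\xi^{(p)}|-a\|g\|\,\big|\le\eta\|g\|\qquad\text{for all }g.$$

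**Proof.** Let each coordinate be $1/s$ times a sum of $s^2$ uniform signs, where all $ps^2$ signs are $s$-wise independent and $s\ge2$. For fixed $s$, such signs have an explicit sample space of polynomial size (Alon *et al.*, 1986).

For a unit vector $g$, the first $s$ moments of $g^T\xi^{(p)}$ are those of a unit-variance sum of independent signs with coefficients at most $1/s$. As $s\to\infty$, each moment tends to the Gaussian one, uniformly in $p$ and $g$. The method of moments and uniform integrability give $E|g^T\xi^{(p)}|\to a$ along every sequence of choices of $p$ and $g$. Fix $s$ large enough and apply a uniform random cyclic shift. □

**Theorem 4** (Sharp hardness). Fix $\bar\kappa>\sqrt{\pi/2}$ and $1\le\rho<\bar\kappa$. There is a rational $\mu_0>0$ such that the following cases are NP-hard to distinguish:

- some consistent ellipsoidal model with $P$ of rank one has $\mu\le\mu_0$;
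- every consistent zonoidal model has $\mu>\rho\mu_0$.

This holds for records with $\kappa\le\bar\kappa$ and FIR regressors $\varphi(k)=[u(k-1)\cdots u(k-n)]^T$ built from one scalar input.

**Proof.** Choose an integer $d\ge2$ and a rational $\lambda\in(0,1)$ such that
$$\kappa_0=\big(\lambda a^d+(1-\lambda)a\big)^{-1}\in(\rho,\bar\kappa).$$
This is possible because $\bar\kappa>1/a$. Let $\eta>0$ be a small rational number. Constants in $O(\eta)$ depend only on $d$.

Given $A$ from Theorem 3, let $p_1,\dots,p_d$ be the first $d$ primes exceeding $m$, and put $n=\prod_jp_j=O(m^d)$. The Chinese remainder theorem identifies $\mathbb R^n$ with $\bigotimes_j\mathbb R^{p_j}$ in such a way that the cyclic shift acts as the cyclic shift on every factor.

*Two facts about tensors.* Suppose $E|g^TV_j|\le C_jE|g^TV_j'|$ for all $g$ and $j$. If the factors are independent, replacing them one at a time gives
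$$E\big|g^T\textstyle\bigotimes_jV_j\big|\le\big(\prod_jC_j\big)\,E\big|g^T\bigotimes_jV_j'\big|.\tag{9}$$
Next, let $Z$ be the tensor product of independent standard Gaussian vectors in the spaces $\mathbb R^{p_j}$. Then
$$a^d\|g\|\le E|g^TZ|\le a\|g\|,\tag{10}$$
with equality on the left for product tensors $g$. To see this, integrate out the first factor to get $E|g^TZ|=aE\|(g_i^TZ')_i\|$, where the $g_i$ are the slices of $g$ and $Z'$ is the product of the other factors. Cauchy–Schwarz gives the upper bound. The lower bound follows by induction from $E\|(g_i^TZ')_i\|\ge\|(E|g_i^TZ'|)_i\|$.

*Background regressors.* With probability $\lambda$, let $\xi=\bigotimes_j\xi^{(p_j)}$, with independent factors. Otherwise let $\xi=\xi^{(n)}$. This law is shift invariant, has second moment matrix $I$, and is uniform on a list of polynomial length, repetitions being allowed. Put $\Phi(g)=E|g^T\xi|$. Lemma 3 and (9) give
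$$\Phi(g)=(1+O(\eta))\big(\lambda E|g^TZ|+(1-\lambda)a\|g\|\big).$$
By (10),
$$\Phi(g)\ge(1-O(\eta))\max\{\|g\|/\kappa_0,\ E|g^TZ|\},\tag{11}$$
and $\Phi(x)\le(1+O(\eta))/\kappa_0$ for every unit product tensor $x$.

*Test regressors.* Multiply $A$ by a rational number in $[\sqrt m,(1+\eta)\sqrt m]$. Let $V_j$ be independent uniform rows of the result, padded with zeros to length $p_j$, and put $V=\bigotimes_jV_j$.

In the YES case, some unit product tensor $x$ has $|x^TV|\ge1$ for every value of $V$. In the NO case, (9) and (11) give
$$E|g^TV|\le(1+O(\eta))E|g^TZ|\le(1+O(\eta))\Phi(g)\qquad\text{for all }g.\tag{12}$$

*The record.* Start from zero initial conditions. For each listed value of $\xi$, apply $T+1$ periods of an $n$-periodic input, so that $Tn$ consecutive regressors run $T$ times through the cyclic shifts of that value. Call these regressors *regular*. Together they have exactly the law of $\xi$.

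Then, for each of the $m^d$ listed values of $V$, append $2n$ inputs so that $V/\eta$ occurs twice as a regressor. Assign the outputs $1/\eta$ and $-1/\eta$ to these two occurrences. All other outputs are zero.

The number and the norms of the nonregular regressors are polynomially bounded, independently of $T$. A polynomially large $T$ therefore makes their proportion at most $\eta$ and their contribution to $E_N\|\varphi\|^2$ at most $\eta^2$. Using Cauchy–Schwarz and (11), we get
$$g^T\Sigma g\le(1+\eta^2)\|g\|^2,\qquad E_N|g^T\varphi|=(1+O(\eta))\Phi(g).\tag{13}$$
Hence $\kappa\le(1+O(\eta))\kappa_0\le\bar\kappa$ for small $\eta$.

*The gap.* In the YES case, the model $\theta=0$, $\gamma=0$, $P=xx^T$ is consistent and has size at most $(1+O(\eta))/\kappa_0$.

In the NO case, take a consistent zonoidal model with $\mu\le1$, so that $\gamma\le1$. Its interval at $V/\eta$ contains both $1/\eta$ and $-1/\eta$, which forces $h(V)\ge1-\eta$. Integrating (12) and (13) against $\zeta$ gives
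$$1-\eta\le Eh(V)\le(1+O(\eta))E_Nh(\varphi).$$
Thus every consistent zonoidal model has $\mu\ge1-O(\eta)$. Since $\kappa_0>\rho$, a sufficiently small $\eta$ completes the proof. □

**Corollary 1** (Identification from samples). Let $\bar\kappa$ and $\rho$ be as in Theorem 4. Consider finitely supported rational DGMs with norm equivalence constant at most $\bar\kappa$. Suppose an algorithm uses i.i.d. observations and runs in time polynomial in $n$, $1/\epsilon$ and the bit length of an observation. Suppose it returns, with confidence $2/3$, an ellipsoidal model with $R\ge1-\epsilon$ and size at most $\rho$ times that of the best ellipsoidal model with $R=1$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof.** Sample uniformly from a record of Theorem 4 and set $\epsilon=1/(2N)$. Reliability $1-\epsilon$ then means consistency, so the size of the returned model decides the gap problem. □

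Below the Gaussian value, the hardness disappears because the dimension is bounded.

**Proposition 1.** Fix $\bar\kappa<\sqrt{\pi/2}$. On records with $\kappa\le\bar\kappa$, a consistent ellipsoidal model within a factor $1+\eta$ of the smallest one can be found in time polynomial in the input length and $1/\eta$.

**Proof.** Choose coordinates with $\Sigma=I$. Averaging $1\le\bar\kappa E_N|g^T\varphi|$ over the unit sphere gives $1\le\bar\kappa\sqrt n\,E|g_1|$. The right side tends to $\bar\kappa a<1$ as $n\to\infty$, so $n$ is bounded in terms of $\bar\kappa$.

An optimal $P^*$ satisfies $\|P^*\|^{1/2}\le\bar\kappa\gamma_0$, as is seen from its top eigenvector. A grid of polynomial size therefore contains a matrix $P$ with
$$P^*\preceq P\preceq P^*+n^{-1}(\eta\gamma_0/N)^2I.$$
Replacing $P^*$ by $P$ preserves consistency and adds at most $\eta\gamma_0/N$ to the size. It remains to solve a linear program in $(\theta,\gamma)$ for each grid point. □

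## 5. DISCUSSION AND OPEN DIRECTIONS

The trace objective of Calafiore *et al.* (2002) gives an optimal worst-case guarantee in terms of $\kappa$. For each fixed $\bar\kappa>\sqrt{\pi/2}$, no polynomial-time method for ellipsoids or zonotopes improves on it unless P = NP. In particular, no constant ratio is achievable on unrestricted records. For statistical query algorithms, Theorem 1 shows that a polynomial loss remains when the parametric structure is abandoned, although $O(n/\epsilon)$ observations contain enough information to avoid it.

The two lower bounds have different scopes. Theorem 1 does not cover algorithms that use individual observations in ways that queries cannot simulate, and its regressors have no shift structure. Theorem 4 covers all polynomial-time algorithms and FIR records, but only zonoidal models.

Three questions remain. The exponent $c_0$ obtained here decreases rapidly with $K$, and we do not know whether it can be made independent of $K$. We do not know whether non-zonoidal predictors can beat the ratio $\bar\kappa$ on unseen data when $\bar\kappa$ is fixed. Finally, the boundary value $\bar\kappa=\sqrt{\pi/2}$ is covered by neither Theorem 4 nor Proposition 1.
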